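# A Short Convergence Proof for the Backward-Douglas-Rachford Splitting Method in Generalized DC Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Backward-Douglas-Rachford method minimizes $f+h-g$, where $f$ is $L$-smooth and $\rho$-weakly convex with $0\le\rho\le L$, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. For relaxation parameters $\nu\in(0,2)$ and step sizes $\gamma<\min\{1/L,(2-\nu)/(2\rho)\}$, Zhu and Wang proved sufficient descent of a Lyapunov function and, for coercive objectives, subsequential convergence to critical points. We give a short, self-contained proof of both results. Descent follows, without case distinctions, from one identity and the cocoercivity inequality for one convex function. The resulting descent constant is at least as large as theirs and is the best possible for this class of problems. Two examples show that the printed statements need $\rho\ge0$ in the formula for the constant, and a positive dual proximal parameter for the vanishing of the dual increments.

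**Keywords:** Backward-Douglas-Rachford Splitting Method, DC Programming, Sufficient Descent, Bregman Distance, Cocoercivity

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^m}F(x):=f(x)+h(x)-g(x).\tag{1}$$

Here $f$ has an $L$-Lipschitz gradient, $f+\frac{\rho_f}{2}\|\cdot\|^2$ is convex for some $\rho_f\in[-L,L]$, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. Throughout, $\rho:=\max\{\rho_f,0\}$. With convex $f$ and $h$, (1) is the generalized difference-of-convex (DC) program studied in [1].

The Douglas-Rachford method goes back to [2] [3]. For $g=0$, Li and Pong [4] proved its convergence in the nonconvex setting for small step sizes. Themelis and Patrinos [5] then obtained, for relaxation parameters $\nu\in(0,2)$, the tight range

$$0<\gamma<\min\left\{\frac1L,\ \frac{2-\nu}{2\rho}\right\},\tag{2}$$

where the second bound is $+\infty$ if $\rho=0$. To handle the term $-g$, Pham *et al.* [6] added a proximal step on the conjugate $g^*$, which gives the following method.

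**Algorithm 1.** Backward-Douglas-Rachford splitting method (BDRSM).

Given $y_0,z_0,w_0\in\mathbb R^m$, $\gamma>0$, $\tau\ge0$ and $\nu\in(0,2)$, compute for $n=0,1,\dots$

$$\begin{aligned}
x_{n+1}&\in\arg\min_x\Big\{f(x)+\tfrac1{2\gamma}\|x-y_n\|^2\Big\},\\
w_{n+1}&\in\arg\min_w\Big\{g^*(w)-\langle w,z_n\rangle+\tfrac\tau2\|w-w_n\|^2\Big\},\\
z_{n+1}&\in\arg\min_z\Big\{h(z)+\tfrac1{2\gamma}\|z-(2x_{n+1}-y_n+\gamma w_{n+1})\|^2\Big\},\\
y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{aligned}$$

Zhu and Wang [7] enlarged the step size range of [6] to (2). They proved sufficient descent [7, Theorem 6] and, for coercive $F$, subsequential convergence [7, Theorem 7]. Their argument follows [5, Theorem 4.1], as does the analysis by Alcantara, Lee and Takeda [8] of a related four-operator scheme. These are the closest proofs known to us. All three start from a lower bound for smooth weakly convex functions [5, Theorem 2.2(ii)], which involves an adjustable smoothness constant. They then choose that constant and check positivity separately in several parameter regimes.

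Our proof needs neither that lower bound nor the case analysis. Condition (2) says exactly that

$$\theta:=\max\Big\{\gamma L,\ \gamma\rho+\frac\nu2\Big\}<1.\tag{3}$$

We express the Lyapunov function through the convex function $\frac\theta2\|\cdot\|^2-\gamma f$. The three-point identity then bounds its decrease from below by a positive multiple of $\|x_{n+1}-x_n\|^2$ plus terms that are nonnegative by convexity and cocoercivity. The same representation shortens the limit argument.

The ingredients are known. The Lyapunov function is that of [6], and the use of $g^*(w)-\langle w,z\rangle$ in such functions appears in [9]. Testing the new $z$-subproblem at the old point is taken from [5]. Liu and Pong [10] observed that the forward-backward model is $f$ plus a Bregman distance. The limit argument follows the outline of [4] [6]. What we add is the choice (3) together with identity (11) below, which gives the sharp constant on the whole range at once.

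Section 2 collects the elementary facts we use. Section 3 proves the two theorems and compares them with [7], and Section 4 concludes.

**Remark 1 (Solvability of the subproblems).** Our results apply to every sequence generated by Algorithm 1. Such sequences exist when $\gamma L<1$ and $F$ is bounded below. Indeed, the $x$-subproblem is strongly convex. The $w$-subproblem is strongly convex if $\tau>0$ and has solution set $\partial g(z_n)\ne\emptyset$ if $\tau=0$. Finally, $h\ge\inf F+g-f$ is bounded below by an affine function minus $\frac L2\|\cdot\|^2$, so the $z$-subproblem is coercive.

## 2. Preliminaries

A function is coercive if it tends to $+\infty$ as $\|x\|\to\infty$. We write $\hat\partial h$ and $\partial h$ for the regular and limiting subdifferentials. Of these we need only that $\hat\partial h(x)\subset\partial h(x)$ and that, for $h(x)$ finite, $\xi\in\hat\partial h(x)$ means

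$$h(z)\ge h(x)+\langle\xi,z-x\rangle+o(\|z-x\|).$$

A convex function $g:\mathbb R^m\to\mathbb R$ is Lipschitz on bounded sets, and $\partial g$ has closed graph and is bounded on bounded sets [11, Theorems 10.4, 24.4 and 24.7]. Its conjugate $g^*(w)=\sup_z\{\langle w,z\rangle-g(z)\}$ satisfies [11, Theorem 23.5]

$$g(z)+g^*(w)\ge\langle w,z\rangle,\quad\text{with equality}\iff w\in\partial g(z)\iff z\in\partial g^*(w).\tag{4}$$

For a differentiable function $\psi$, put

$$D_\psi(a,b):=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle.$$

Expanding the definition gives the three-point identity [12]

$$D_\psi(u,b)=D_\psi(u,a)+D_\psi(a,b)+\langle\nabla\psi(a)-\nabla\psi(b),u-a\rangle.\tag{5}$$

The next lemma is the classical cocoercivity inequality [13, Theorem 2.1.5]. We include its proof.

**Lemma 1.** Let $K>0$ and suppose that $0\le D_\psi(a,b)\le\frac K2\|a-b\|^2$ for all $a,b$. Then, with $v=\nabla\psi(a)-\nabla\psi(b)$,

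$$D_\psi(a,b)\ge\frac{\|v\|^2}{2K},\qquad\langle v,a-b\rangle\ge\frac{\|v\|^2}{K}.$$

*Proof.* Taking $u=a-v/K$ in (5) gives $0\le\frac{\|v\|^2}{2K}+D_\psi(a,b)-\frac{\|v\|^2}{K}$, which is the first inequality. Adding it to its copy with $a$ and $b$ exchanged gives the second. $\square$

## 3. Sufficient Descent and Convergence Analysis

**Assumption 1.**

(i) $f:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient, $L>0$, and $f+\frac{\rho_f}2\|\cdot\|^2$ is convex for some $\rho_f\in[-L,L]$.

(ii) $g:\mathbb R^m\to\mathbb R$ is convex.

(iii) $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.

In this section Assumption 1 and (2) are in force, and $\{(x_n,y_n,z_n,w_n)\}_{n\ge1}$ is generated by Algorithm 1. The Lyapunov function of [6] [7] is

$$\begin{aligned}\Phi(x,y,z,w):={}&f(x)+h(z)+g^*(w)-\langle w,z\rangle\\&+\frac1{2\gamma}\|x-y\|^2-\frac1{2\gamma}\|y-z\|^2+\frac{1-\nu}\gamma\|x-z\|^2,\end{aligned}\tag{6}$$

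and we write $\Phi_n:=\Phi(x_n,y_n,z_n,w_n)$. With $\theta$ as in (3), set

$$\psi:=\frac\theta2\|\cdot\|^2-\gamma f,\qquad K:=2\theta-\frac\nu2>0.$$

Weak convexity and the descent lemma give $-\frac\rho2\|a-b\|^2\le D_f(a,b)\le\frac L2\|a-b\|^2$. Since $\theta\ge\gamma L$ and $\theta+\gamma\rho\le K$, it follows that

$$0\le D_\psi(a,b)\le\frac K2\|a-b\|^2.\tag{7}$$

We split $\Phi_n$ into two parts by means of

$$H(z,w):=f(z)+h(z)+g^*(w)-\langle w,z\rangle,$$

$$Q(z,x):=\frac1{2\gamma}\|z-x\|^2-D_f(z,x)=\frac1\gamma D_\psi(z,x)+\frac{1-\theta}{2\gamma}\|z-x\|^2.\tag{8}$$

By (4), (7) and $\gamma\rho<1$,

$$H(z,w)\ge F(z),\qquad0\le Q(z,x)\le\frac1\gamma\|z-x\|^2.\tag{9}$$

**Lemma 2.** For every $n\ge1$:

(i) $y_{n-1}=x_n+\gamma\nabla f(x_n)$.

(ii) $p_n:=z_{n-1}-\tau(w_n-w_{n-1})\in\partial g^*(w_n)$.

(iii) $z_n$ minimizes $H(\cdot,w_n)+Q(\cdot,x_n)$, and the minimum is the finite number $\Phi_n$.

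*Proof.* Parts (i) and (ii) are the optimality conditions of the first two subproblems. For (iii), note that

$$f(z)+Q(z,x_n)=f(x_n)+\langle\nabla f(x_n),z-x_n\rangle+\frac1{2\gamma}\|z-x_n\|^2.$$

By (i), the center of the $z$-subproblem is $x_n-\gamma\nabla f(x_n)+\gamma w_n$. Its objective therefore differs from $H(\cdot,w_n)+Q(\cdot,x_n)$ by a constant.

Next, let $s=z_n-x_n$, so that $y_n-x_n=\gamma\nabla f(x_n)+\nu s$. The last three terms of (6) add up to

$$\frac1\gamma\langle y_n-x_n,s\rangle+\frac{1-2\nu}{2\gamma}\|s\|^2=\langle\nabla f(x_n),s\rangle+\frac1{2\gamma}\|s\|^2.$$

Hence $\Phi_n=H(z_n,w_n)+Q(z_n,x_n)$. This is finite because $z_n$ and $w_n$ minimize proper functions. $\square$

**Theorem 3 (Sufficient descent).** Under Assumption 1 and (2), for all $n\ge1$,

$$\Phi_n-\Phi_{n+1}\ge c\,\|x_{n+1}-x_n\|^2+\tau\|w_{n+1}-w_n\|^2,\qquad c:=\frac{(1-\theta)(1+\theta-\nu/2)}{\nu\gamma}>0.\tag{10}$$

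In particular, $\{\Phi_n\}$ is nonincreasing.

*Proof.* Lemma 2(iii) gives $\Phi_{n+1}\le H(z_n,w_{n+1})+Q(z_n,x_{n+1})$, and Lemma 2(ii) gives

$$H(z_n,w_n)-H(z_n,w_{n+1})\ge\langle p_{n+1}-z_n,w_n-w_{n+1}\rangle=\tau\|w_{n+1}-w_n\|^2.$$

It remains to show that $\Delta:=Q(z_n,x_n)-Q(z_n,x_{n+1})\ge c\|x_{n+1}-x_n\|^2$. Put

$$d=x_{n+1}-x_n,\qquad v=\nabla\psi(x_{n+1})-\nabla\psi(x_n).$$

By Lemma 2(i), $\nu(z_n-x_n)=y_n-y_{n-1}=(1+\theta)d-v$, so $\nu(z_n-x_{n+1})=(1+\theta-\nu)d-v$. Applying (5) to both terms of the last expression in (8), and then substituting this relation, we obtain

$$\begin{aligned}
\nu\gamma\Delta&=\nu D_\psi(x_{n+1},x_n)+\frac{\nu(1-\theta)}2\|d\|^2+\big\langle v+(1-\theta)d,\ \nu(z_n-x_{n+1})\big\rangle\\
&=\nu\gamma c\,\|d\|^2+\Big[\nu D_\psi(x_{n+1},x_n)+(2\theta-\nu)\langle v,d\rangle-\|v\|^2\Big].
\end{aligned}\tag{11}$$

Since $2\theta-\nu\ge0$, (7) and Lemma 1 show that the bracket is at least

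$$\Big(\frac{\nu/2+2\theta-\nu}{K}-1\Big)\|v\|^2=0.\qquad\square$$

**Theorem 4 (Subsequential convergence).** Suppose that Assumption 1 and (2) hold and that $F$ is coercive. Then $\{(x_n,y_n,z_n,w_n)\}$ is bounded, and

$$x_{n+1}-x_n,\quad y_{n+1}-y_n,\quad z_{n+1}-z_n,\quad z_n-x_n,\quad\tau(w_{n+1}-w_n)$$

all tend to $0$. In particular, $w_{n+1}-w_n\to0$ if $\tau>0$. Every cluster point $(x^*,y^*,z^*,w^*)$ satisfies $x^*=z^*$,

$$0\in\nabla f(z^*)+\partial h(z^*)-\partial g(z^*),$$

and

$$\lim_{n\to\infty}\Phi_n=\Phi(x^*,y^*,z^*,w^*)=\lim_{n\to\infty}F(z_n)=F(z^*).$$

*Proof.* Since $F$ is lower semicontinuous and coercive, it is bounded below. By (9), Lemma 2(iii) and Theorem 3,

$$\inf F\le F(z_n)\le\Phi_n\le\Phi_1.$$

Thus $\{z_n\}$ is bounded and $\{\Phi_n\}$ converges. By (10), $x_{n+1}-x_n\to0$ and $\tau(w_{n+1}-w_n)\to0$. Lemma 2(i) then gives $\nu(z_n-x_n)=y_n-y_{n-1}\to0$, and so $z_{n+1}-z_n\to0$ and $p_n-z_n\to0$.

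Consequently $\{x_n\}$, $\{y_n\}$ and $\{p_n\}$ are bounded. So is $\{w_n\}$, because $w_n\in\partial g(p_n)$ by (4). The equality case of (4), the Lipschitz continuity of $g$ on bounded sets, and (9) now yield

$$\Phi_n-F(z_n)=g(z_n)-g(p_n)+\langle w_n,p_n-z_n\rangle+Q(z_n,x_n)\to0.\tag{12}$$

Let a subsequence converge to $(x^*,y^*,z^*,w^*)$. Then $x^*=z^*$, and $w^*\in\partial g(z^*)$ since $\partial g$ has closed graph. Write $\varphi=f+h$. Lemma 2(iii) and $Q\ge0$ give

$$\varphi(z_n)\le\varphi(z)-\langle w_n,z-z_n\rangle+Q(z,x_n)\quad\text{for all }z.$$

Passing to the limit along the subsequence and using lower semicontinuity, we get

$$\varphi(z^*)\le\liminf\varphi(z_n)\le\limsup\varphi(z_n)\le\varphi(z)-\langle w^*,z-z^*\rangle+Q(z,z^*).\tag{13}$$

As $h$ is proper, $\varphi(z^*)$ is finite. As $Q(z,z^*)\le\|z-z^*\|^2/\gamma$, the outer inequality in (13) shows that $w^*-\nabla f(z^*)\in\hat\partial h(z^*)$. Together with $w^*\in\partial g(z^*)$, this is the asserted inclusion.

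Taking $z=z^*$ in (13) shows that $F(z_n)\to F(z^*)$ along the subsequence. By (12) and the convergence of $\{\Phi_n\}$, both full sequences $\{\Phi_n\}$ and $\{F(z_n)\}$ tend to $F(z^*)$. Finally, $x^*=z^*$ and (4) give $\Phi(x^*,y^*,z^*,w^*)=H(z^*,w^*)=F(z^*)$. $\square$

The proofs are now complete. The remarks below relate the statements to those of [7].

**Remark 2 (Comparison of the constants).** The inequality of [7, Theorem 6] has $\tau/2$ in place of $\tau$, and in place of $c$ it has $\frac\delta2=\frac{2-\nu}{2\nu\gamma}-\beta$, where

$$\beta=\begin{cases}\max\Big\{\dfrac{\rho L}{2(L-\rho)},\ \dfrac{\gamma L^2}\nu-\dfrac L2\Big\},&\nu<2(1-\rho/L),\\[2mm]\rho/\nu,&\text{otherwise.}\end{cases}$$

Our constant is $c=\frac{2-\nu}{2\nu\gamma}-\beta'$ with $\beta'=\frac{\theta(\theta-\nu/2)}{\nu\gamma}$. We check that $\beta'\le\beta$, so that (10) implies their inequality.

- If $\theta=\gamma L$, then $\nu/2\le\gamma(L-\rho)<1-\rho/L$. The first line applies, and $\beta'=\gamma L^2/\nu-L/2\le\beta$.
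- If $\theta=\gamma\rho+\nu/2$, then $\beta'=\rho\theta/\nu\le\rho/\nu$. Moreover, $\theta(L-\rho)\le\theta L-\gamma L\rho=\nu L/2$, so $\beta'\le\frac{\rho L}{2(L-\rho)}$ whenever $\rho<L$. Thus $\beta'\le\beta$ on either line.

Both values of $\theta$ have counterparts in the two cases of [8, Theorem 3.5]. The first case there contains our factorization of $c$ for $\theta=\gamma L$. The second ties the step size to an enlarged smoothness constant by the relation that here reads $\theta-\gamma\rho=\nu/2$.

**Remark 3 (Sharpness).** For $\rho_f\ge0$ and any parameters satisfying (2), the constant $c$ cannot be increased. Let $m=1$, $g=0$ and $y_0\ne0$, and let $h$ be the indicator function of $\{0\}$. Take $f(x)=\frac L2x^2$ if $\theta=\gamma L$, and $f(x)=-\frac\rho2x^2$ otherwise. Then $z_n=w_n=0$ for $n\ge1$, and $\psi(x)$ is $0$ or $\frac K2x^2$. The bracket in (11) vanishes, so (10) is an equality, and $x_2\ne x_1$.

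**Remark 4 (Two points in the printed statements).** Theorems 3 and 4 differ from a literal reading of [7] in two places. In both, we follow what the proofs in [7] use, and the literal reading is false.

(a) The formula for $\delta$ is printed with $\rho_f$ instead of $\rho=\max\{\rho_f,0\}$, although its proof treats $\rho_f<0$ as $\rho_f=0$. Take $f(x)=\frac12x^2+\max\{x,0\}^2$, so that $L=3$ and $\rho_f=-1$. Let $g=0$, $\nu=1$, $\gamma=\frac18$ and $y_0=\frac{11}8$, and let $h$ be the indicator function of $\{-\frac32\}$. Then $x_1=1$, $x_2=-1$ and $\Phi_1-\Phi_2=19-2=17$. The printed formula gives $\delta/2=35/8$ and would require a decrease of at least $17.5$.

(b) The limit $w_{n+1}-w_n\to0$ is stated without excluding $\tau=0$, although its proof needs $\tau>0$. For $\tau=0$ it can fail even when every subproblem has a unique solution. On $\mathbb R^2$, take $f=0$ (with $L=\frac12$, $\rho_f=0$), $\gamma=\nu=1$, and

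$$h(s,t)=\begin{cases}\frac32s^2,&t=0,\\+\infty,&t\ne0,\end{cases}\qquad g(s,t)=\sup_{k\ge0}\Big\{2^{-k}s-\tfrac12\,4^{-k}+(-1)^kt\Big\}.$$

Since $g(s,0)\le s^2/2$, the objective is coercive. Near $(2^{-n},0)$, the function $g$ coincides with its $n$th affine piece. Starting from $y_0=z_0=(1,0)$, induction gives $x_{n+1}=y_n=z_n=(2^{-n},0)$ and $w_{n+1}=(2^{-n},(-1)^n)$. Hence $\|w_{n+1}-w_n\|\ge2$ for $n\ge1$. All other conclusions of [7, Theorem 7] remain true for $\tau=0$, by Theorem 4.

## 4. Conclusion

Under Assumption 1, the step size condition of Zhu and Wang is the single inequality $\theta<1$. Sufficient descent of BDRSM then follows from identity (11) and the cocoercivity of $\nabla\psi$, with a constant that is sharp for $\rho_f\ge0$. For coercive objectives, the decomposition $\Phi_n=H(z_n,w_n)+Q(z_n,x_n)$ also yields boundedness of the iterates, criticality of their cluster points, and convergence of the objective values.
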